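# Instance-Optimal and Minimax-Optimal Resource Allocation with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly divides a unit budget among $K$ jobs, each of which succeeds with a probability that grows linearly up to an unknown cut-off. Lattimore, Crammer and Szepesvári proved a regret bound of order $\log^2 n$ for this problem, and Dagan and Crammer reduced it to $\log n$. We determine the optimal coefficient of $\log n$, up to a universal factor, on almost every instance. It is the sum of an exploration cost, which we find exactly, and a tracking cost. It can be arbitrarily smaller than the best coefficient known before, and in particular it contains no inverse gaps when the marginal job has cut-off below one. The same algorithm has worst-case regret $O(\sqrt{nK}+K\log n)$, which is optimal for all $n,K\ge2$.

## 1 INTRODUCTION

In each of $n$ time-steps a learner gives an amount $M_{k,t}\ge0$ of a resource to each of $K$ jobs, with $\sum_kM_{k,t}\le1$. Job $k$ then succeeds with probability $\min\{1,M_{k,t}/\nu_k\}$, where the cut-off $\nu_k$ is unknown. The learner sees which jobs succeeded and wants as many successes as possible. If $\nu_1\le\dots\le\nu_K$, then the best allocation serves jobs $1,\dots,\ell$ in full and gives what is left to the *overflow job* $\ell+1$.

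The problem is due to Lattimore, Crammer and Szepesvári (2014). Their main theorem bounds the regret of an optimistic algorithm by $O(\ell\log^2n)$ plus gap-dependent terms, and they prove a minimax lower bound of order $\sqrt{nK}$. The best upper bound we know is that of Dagan and Crammer (2018, Theorem 2):

$$
R_n\le C\Big(\ell+\frac{\nu_{\ell+1}}{\nu_{\ell+1}-\nu_\ell}+\sum_{k\ge\ell+2}\frac{\nu_k}{\nu_k-\nu_{\ell+1}}\Big)\log n+C(\ell+1)\max\Big\{1,\log\frac1{\nu_1}\Big\}+CK\log K. \tag{1}
$$

Their lower bounds include one of order $K\log n$ for a particular prior, so the rate in $n$ cannot be improved in general. We show that the coefficient in (1) can nevertheless be far too large.

Our main contribution is one algorithm that is optimal in two senses.

- Its regret is at most $(\Lambda+C\Phi+o(1))\log n$ for explicit functions $\Lambda$ and $\Phi$ of the instance. No consistent algorithm improves on $(\Lambda+c\Phi)\log n$ outside a null set of instances. Here $c$ and $C$ are universal.
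- Its regret is at most $C(\sqrt{nK}+K\log n)$ on every instance. This matches the two lower bounds just mentioned.

We rely on several earlier ideas. A failure proves that the allocation was below the cut-off, and probing just above the largest failed allocation is the idea of Dagan and Crammer. The cost $\Lambda$ and its lower bound follow the pattern of Lai and Robbins (1985) and Graves and Lai (1997). Estimating, testing and falling back on a safe algorithm is the scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). One-directional search under asymmetric costs appears in Kleinberg and Leighton (2003), and lower bounds for almost every parameter appear in Rissanen (1984).

Related models have several resource types (Lattimore et al., 2015), hard thresholds (Verma et al., 2019), known success curves (Bachoc et al., 2025), or thresholds that are revealed on success (Montanari et al., 2026).

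## 2 PRELIMINARIES

Throughout, $n,K\ge2$, the horizon is known, and $c,C$ are positive universal constants that may change between lines. Let $\beta(x)=\min\{1,x\}$ and $\theta_k=1/\nu_k$. Given the allocation, the outcomes $X_{k,t}$ are independent Bernoulli variables with means $\beta(M_{k,t}\theta_k)$. In the analysis the jobs are labelled so that $\nu_1\le\dots\le\nu_K$. The proofs take the cut-offs to be finite. Infinite ones follow by a limit, since $R_n$ is continuous in $\theta$.

Let $V(x)$ be the largest expected reward with budget $x$. It is concave and is attained by serving the jobs greedily in order. Define

$$
\ell=\max\Big\{j:\sum_{k\le j}\nu_k\le1\Big\},\qquad S^*=1-\sum_{k\le\ell}\nu_k,\qquad\lambda=\theta_{\ell+1},
$$

with the conventions $\nu_0=0$ and $\theta_{K+1}=0$. The regret is $R_n=\mathbb E\sum_{t\le n}r_t$, where $r_t=V(1)-\sum_k\beta(M_{k,t}\theta_k)\in[0,K]$.

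For every price $\mu>0$ we have $V(1)\le\mu+\sum_k(1-\mu\nu_k)_+$, with equality at $\mu=\lambda$ when $\ell<K$. Therefore

$$
r_t\le\mu\Big(1-\sum_kM_{k,t}\Big)+\sum_k\Big[(1-\mu\nu_k)_++\mu M_{k,t}-\beta(M_{k,t}\theta_k)\Big], \tag{2}
$$

again with equality at $\mu=\lambda$. Every bracket is non-negative. Write $x_{k,t}=1-M_{k,t}/\nu_k$ for the *shortfall* of job $k$. If $\rho=\mu\nu_k\le1$, then the $k$th bracket equals

$$
(1-\rho)(x_{k,t})_++\rho(-x_{k,t})_+. \tag{3}
$$

The *margin* of an instance is $\sigma=S^*$ if $\ell=K$, and otherwise

$$
\sigma=\min\{\nu_1,\ S^*,\ \nu_{\ell+1}-S^*,\ \nu_{\ell+1}-\nu_\ell,\ |\nu_{\ell+1}-1|,\ \theta_{\ell+1}-\theta_{\ell+2}\}.
$$

An instance is *regular* if $\sigma>0$. The other instances lie in finitely many hyperplanes. Finally, $d_m(p,p')$ is the relative entropy between Bernoulli distributions with means $mp$ and $mp'$.

## 3 OVERVIEW OF ALGORITHM

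The algorithm makes a sequence of attempts of increasing precision. An attempt estimates the instance, checks that the jobs it discards are harder than the overflow job, and then tracks the cut-offs of the fully served jobs. It aborts if a check fails. Each attempt uses fresh data, and everything stops at the horizon.

**Algorithm 1.** Let $\gamma_0$ be the largest power of $1/2$ that is at most $\min\{(\log n)^{-1/43},1/(16K)\}$. For $\gamma=\gamma_0,\gamma_0/2,\dots$, run Attempt$(\gamma)$ as long as $\gamma^{-45}\le\sqrt n$. Afterwards run Algorithm 3 (Section 7).

**Attempt$(\gamma)$.** Set $\eta=\gamma^{10}$, $\varepsilon=\gamma^{13}$, $\tau=\gamma^{-27}$ and $T=\lceil32(\log n+1/\gamma)/(\gamma\eta)^2\rceil$.

1. *Share the slack.* Start with $L_k=0$ for all $k$. While $s=1-\sum_kL_k\ge\gamma$, give $L_k+s/K$ to every job, and raise $L_k$ to this amount if job $k$ fails.

2. *Survey.* For each job $k$ and each $m\in\{\varepsilon,2\varepsilon,\dots,1\}$, give $m$ to job $k$ for $\tau$ steps. Let $a_k$ be the largest $m$ at which it failed, and abort if there is none. Put $\hat\theta_k=1/a_k$ if $a_k<1$. Otherwise let $\hat\theta_k$ be the success frequency at $m=1$.

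   Hats denote quantities computed for the instance $\hat\nu_k=1/\hat\theta_k$. Abort unless $\hat\ell<K$ and $\hat\sigma\ge\gamma$. Let $A$ be the set of fully served jobs of $\hat\nu$, let $b$ be its overflow job, and put $y=\hat\theta_b-\eta$.

3. *Certify* (only if $\hat\nu_b>1$). For each $k\notin A\cup\{b\}$ put $y_k=\hat\theta_k+\eta$, and let $m_k\in[\gamma/2,1]$ minimise
$$
\frac{\hat V(1)-\hat V(1-m)-m\hat\theta_k}{d_m(y_k,y)}.
$$
For $\tau+\lceil\log n/d_{m_k}(y_k,y)\rceil$ steps give $m_k$ to job $k$ and allocate the rest greedily for $\hat\nu$. Abort if the success frequency of job $k$ exceeds $m_ky_k$.

4. *Track.* Run one copy of Algorithm 2 (Section 5) for each $k\in A$, with inputs
$$
a=a_k,\quad w_0=2\varepsilon,\quad q=\lceil\hat\rho_k^{-1/2}\rceil,\quad N=\Big\lceil\log\frac e{1-\hat\rho_k}\Big\rceil,\qquad\text{where }\hat\rho_k=a_k\hat\theta_b.
$$
Give the remaining budget to $b$. Abort if a copy halts. Also abort after the first $T$ steps of this stage if $\sum X_{b,t}<(y+\eta/2)\sum M_{b,t}$ over those steps.

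The exponents are chosen to keep the proofs short.

## 4 UPPER BOUNDS ON THE REGRET

Fix a regular instance. Its *tracking cost* is

$$
\Phi=\sum_{k\le\ell}\phi(\rho_k),\qquad\rho_k=\frac{\nu_k}{\nu_{\ell+1}},\qquad\phi(\rho)=\frac{(1-\rho)\log\frac e{1-\rho}}{\log\frac e\rho}\in(0,1].
$$

Its *exploration cost* is $\Lambda=0$ if $\nu_{\ell+1}<1$, and otherwise

$$
\Lambda=\sum_{k\ge\ell+2}\Lambda_k,\qquad\Lambda_k=\min_{0<m\le1}\frac{g_k(m)}{d_m(\theta_k,\lambda)},\qquad g_k(m)=V(1)-V(1-m)-m\theta_k.
$$

Here $g_k(m)$ is the least regret of a step that gives $m$ to job $k$. We put $\Phi=\Lambda=0$ when $\ell=K$. There are three cases.

**Case 1: The budget exceeds the total demand.** Over-allocation is free, and the regret is bounded.

**Case 2: The overflow job has cut-off below one.** A single failure at an allocation above $\nu_{\ell+1}$ rules out a harder job for good. Only the tracking cost remains. It is small for job $k$ when $\rho_k$ is near $0$ or $1$, because by (3) one of the two kinds of error is then cheap.

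**Case 3: The overflow job has cut-off above one.** Harder jobs must be ruled out statistically. Larger allocations do this faster but displace easy jobs, and $\Lambda_k$ balances the two effects.

**Theorem 1.** *Algorithm 1 has the following guarantees.*

*(a) For every regular instance and every $n$,*
$$
R_n\le(\Lambda+C\Phi)\log n+C(\log n)^{42/43}+C(K+1/\sigma)^{46}.
$$

*(b) For every instance and every $n$, $R_n\le C(\sqrt{nK}+K\log n)$.*

*(c) If $\sum_k\nu_k<1$, then $R_n\le K\log(1/S^*)$ for all sufficiently large $n$.*

Section 8 gives matching lower bounds for (b) and for the leading term of (a).

To compare with (1), note that $g_k(m)=m(\lambda-\theta_k)$ for $m\le S^*$. By Lemma 13(i), the minimum defining $\Lambda_k$ is therefore attained in $[S^*,1]$, and

$$
\Lambda_k\le\frac{2\lambda}{\lambda-\theta_k}=\frac{2\nu_k}{\nu_k-\nu_{\ell+1}},\qquad\Phi\le\ell. \tag{4}
$$

So our coefficient is at most a constant times that of (1), and it never contains the term $\nu_{\ell+1}/(\nu_{\ell+1}-\nu_\ell)$. For $\nu=(0.6,\,0.8,\,0.8+\delta,\dots,0.8+\delta)$ with small $\delta$, the coefficient in (1) has order $K/\delta$, while ours is a universal constant.

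**Remark 2.** The additive term in (a) is large, but (1) can be retained at every horizon. Run only Attempt$(\gamma_0)$, skipping it if $(\log n)^{1/43}<16K$, and follow it with the algorithm of Dagan and Crammer. By (4) and (6) below, this variant satisfies (1) for all $n$ and $\nu$, with a larger $C$. By (7), it also has $\limsup R_n/\log n\le\Lambda+C\Phi$ on regular instances.

## 5 ESTIMATION

We first track a single job with cut-off $\nu$. The parameter $q$ reduces failures at the expense of over-allocation, and $N$ does the reverse.

**Algorithm 2.** The inputs are $a>0$, $w_0\le a/32$ and integers $q\ge2$, $N\ge1$. Start with $L=a$ and $w=w_0/q$, and repeat the following iteration.

1. *Screen.* Allocate $L$ until $N$ failures have occurred, for at most $\lceil Na/(32w)\rceil$ steps.
2. *Sweep* (only if $N$ failures occurred). For $j=q,q-1,\dots,1$, allocate $L+jw$ for $\lceil2a/w\rceil$ steps. At the first failure set $L\leftarrow L+jw$ and end the sweep.
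3. If $L>a+w_0$, halt. If $L$ did not change, set $w\leftarrow w/q$.

All allocations lie in $[a,a+2w_0]$. Let $U=\mathbb E\sum_t(x_t)_+$ and $W=\mathbb E\sum_t(-x_t)_+$, where $x_t$ is the shortfall and the sums stop after $n$ steps or on halting. Note that $U$ is the expected number of failures.

**Theorem 3.** *Let $\nu\ge a$ and $H=1+\log n/\log q$. Then $U\le CNH$ and $W\le Cq^2H$. If $q=2$, then $W\le Ce^{-N}H$. If $\nu\le a+w_0$, the algorithm never halts.*

*Proof.* We always have $L\le\nu$, which gives the last claim. Level $i$ consists of the iterations with $w=w_0q^{-i}$. It *ends* when $w$ is reduced, and the iteration that ends it lasts at least $a/(32w)\ge q^i$ steps. So at most $H$ levels start within $n$ steps. We show that each level has at most $C$ iterations in expectation, letting the algorithm run past the horizon.

Put $\bar\nu=\min\{\nu,a+w_0\}\le2a$. At the start of an iteration put $D=(\bar\nu-L)/w\ge0$. The allocation $L+jw$ fails with probability at least $(D-j)w/(2a)$.

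Suppose $D\ge128$. A screen of full length has at least $ND/64\ge2N$ failures in expectation, so it has fewer than $N$ with probability at most $e^{-D/512}$. A sweep has no failure with probability at most $e^{-(D-1)}$. Hence, for every $D$, the iteration ends the level with probability at most $Ce^{-D/512}$.

Every iteration that does not end the level lowers $D$ by at least one. So at most one iteration of a level starts with $D\in[j,j+1)$. Let $D_{\rm end}$ be the value of $D$ in the iteration that ends the level, or zero if there is none. Then

$$
\mathbb E D_{\rm end}\le C\sum_{j\ge0}(j+1)e^{-j/512}\le C.
$$

The initial value $D_0$ of a level is at most $q$ for the first level, and otherwise is $q$ times the previous $D_{\rm end}$. Thus $\mathbb ED_0\le Cq$.

Now suppose $D\ge2$. With probability at least $1-1/e$, the iteration either has no sweep or its sweep stops at some $j\ge\min\{q,\lfloor D\rfloor-1\}$. In that event the level ends, or $D$ drops by $q$, or $D$ drops below $2$. This happens at most $D_0/q+1$ times in a level. At most two iterations start with $D<2$. The expected number of iterations in the level is therefore at most $2\mathbb ED_0/q+4\le C$.

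An iteration has at most $N+1$ failures, which bounds $U$. Only sweeps over-allocate, and a sweep adds at most $q\cdot(3a/w)\cdot(qw/a)=3q^2$ to $\sum_t(-x_t)_+$. This bounds $W$.

If $q=2$, over-allocation requires $\nu<L+2w$. A full screen then has at most $N/16+2w/a\le N/8$ failures in expectation. So the sweep takes place with probability at most $(e/8)^N\le e^{-N}$. ∎

We turn to the survey. Let $G$ be the event that every job $k$ satisfies two conditions: it fails at least once at each grid point $m\le\nu_k-\varepsilon$, and its success frequency at $m=1$ is within $\varepsilon$ of $\beta(\theta_k)$. The failure probability at such a grid point is at least $\varepsilon/2$, so

$$
\mathbb P(G^c)\le K\big(\varepsilon^{-1}e^{-\tau\varepsilon/2}+2e^{-2\tau\varepsilon^2}\big)\le3Ke^{-1/\gamma}. \tag{5}
$$

The inequality $a_k\le\nu_k$ holds whether or not $G$ does.

**Lemma 4.** *Suppose $G$ holds, and that one of $\nu,\hat\nu$ has an overflow job and margin at least $\gamma$. Then $\|\theta-\hat\theta\|_\infty\le\eta/4$, and $\nu_k<a_k+2\varepsilon$ whenever $a_k<1$. The two instances have the same fully served jobs and the same overflow job, whose two cut-offs lie on the same side of $1$. Moreover $|\sigma-\hat\sigma|\le\gamma/2$.*

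*Proof.* If $a_k=1$, then $\nu_k>1$ and $|\theta_k-\hat\theta_k|\le\varepsilon$. If $a_k<1$, there was no failure at $a_k+\varepsilon$, so $\nu_k<a_k+2\varepsilon$. Under either hypothesis $a_k$ exists and is at least $\gamma/2$. Hence $|\theta_k-\hat\theta_k|\le8\varepsilon/\gamma^2\le\eta/4$.

In the instance with margin at least $\gamma$, the served jobs have cut-offs at most $1/\gamma$. These change by at most $\eta/\gamma^2$ on passing to the other instance. Keep the fully served set and the overflow job fixed. Then each of the six quantities defining the margin changes by at most $2K\eta/\gamma^2\le\gamma/2$. None changes sign, and the remaining claims follow. ∎

## 6 PROOF OF THEOREM 1

Fix an attempt, and recall that $K\le1/(16\gamma)$ and $\log n\le\gamma^{-43}$.

In Stage 1 the regret is at most the expected number of failures. A step with $f$ failures multiplies $s$ by $1-f/K\le e^{-f/K}$. So the stage costs at most $K\log(1/\gamma)+K$. If $\ell=K$ and $S^*\ge\gamma$, then $s\ge S^*$ throughout, so the stage never ends and costs at most $K\log(1/S^*)$. This proves (c), because $\gamma_0\to0$ and eventually $\gamma_0^{-45}\le\sqrt n$.

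Stage 2 costs at most $K^2\tau/\varepsilon\le\gamma^{-42}$. For the remaining stages we prove a crude bound that always holds, and a sharp bound on $G$.

**Lemma 5.** *Given any survey that does not abort, Stages 3 and 4 are feasible and have expected regret at most $C\gamma^{-66}$.*

*Proof.* Since $\hat\sigma\ge\gamma$, every $k\in A$ has $\gamma\le a_k\le a_b-\gamma$ and $\gamma^2\le\hat\rho_k\le1-\gamma^2$. Also $\gamma\le\hat S^*\le a_b$. In Stage 4 we therefore have $M_{k,t}\le\nu_b$ for $k\in A$, and $\gamma/2\le M_{b,t}\le\nu_b$.

In Stage 3 we have $y-y_k\ge\gamma/2$, so $d_{m_k}(y_k,y)\ge\gamma^3/16$ by Lemma 13(i). Stage 3 and the first $T$ steps of Stage 4 thus cost at most $C\gamma^{-66}$. For the later steps there are three cases.

*Some $k\notin A\cup\{b\}$ has $\theta_k>y$.* This is impossible if $\hat\nu_b<1$, since then $\theta_k\le1/a_k=\max\{1,\hat\theta_k\}\le\hat\theta_b-\gamma$. So job $k$ is tested in Stage 3. By Chernoff's bound it passes with probability at most $1/n$, and the later steps cost at most $K$.

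*We have $\theta_b<y$.* Passing the test of Stage 4 requires $\sum(X_{b,t}-M_{b,t}\theta_b)\ge T\gamma\eta/4$. By the Hoeffding–Azuma inequality this has probability at most $1/n$. Again the later steps cost at most $K$.

*Neither holds.* Then $\nu_k\ge\nu_b$ for all $k\notin A$. Apply (2) with $\mu=\theta_b$. The whole budget is used, and the brackets for $k\notin A$ vanish. The bracket for $k\in A$ is at most $|x_{k,t}|$. This follows from (3) if $\nu_k\le\nu_b$, and from $\mu M_{k,t}\le1$ otherwise. Theorem 3 bounds the total by $CK\gamma^{-2}\log n$. ∎

**Lemma 6.** *Given a survey that lies in $G$ and does not abort, Stages 3 and 4 have expected regret at most $(\Lambda+C\Phi)\log n+C\gamma^{-42}$. They abort with probability at most $Ke^{-1/\gamma}$.*

*Proof.* By Lemma 4, $A=\{1,\dots,\ell\}$, $b=\ell+1$ and $\sigma\ge\gamma/2$. Moreover $y_k-\theta_k$ and $\lambda-y$ lie in $[3\eta/4,2\eta]$.

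No tracker halts, by Theorem 3. Failing a test requires an empirical average to deviate by at least $\gamma\eta/8$, over at least $\tau$ steps in Stage 3 or $T$ steps in Stage 4. Each of the at most $K$ tests therefore fails with probability at most $e^{-1/\gamma}$.

Stage 3 is run only if $\nu_{\ell+1}>1$, and then $1-\lambda\ge\gamma/4$. Fix $k\ge\ell+2$, and write $d(m)=d_m(\theta_k,\lambda)$ and $\hat d(m)=d_m(y_k,y)$. For $m\ge\gamma/2$, Lemma 13 gives

$$
d(m)\ge\hat d(m)\ge\frac{m\gamma^2}8,\qquad d(m)-\hat d(m)\le\frac{Cm\eta}{\gamma^2},\qquad\text{and so}\qquad\frac1{\hat d(m)}-\frac1{d(m)}\le\frac{C\eta}{\gamma^7}.
$$

The reward of any allocation differs by at most $\eta/4$ between $\nu$ and $\hat\nu$. Hence $|g_k-\hat g_k|\le\eta$, and a step spent on job $k$ costs at most $\hat g_k(m_k)+\eta$. Let $m^*\in[S^*,1]$ attain $\Lambda_k$. Since $m^*\ge\gamma/2$, the choice of $m_k$ gives

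$$
\frac{\hat g_k(m_k)+\eta}{\hat d(m_k)}\le\frac{g_k(m^*)}{\hat d(m^*)}+\frac{32\eta}{\gamma^3}\le\Lambda_k+\frac{CK\eta}{\gamma^7}.
$$

Summing over $k$, Stage 3 costs at most $\Lambda\log n+C\gamma\log n+2K^2\tau\le\Lambda\log n+C\gamma^{-42}$.

By (2) and (3) with $\mu=\lambda$, Stage 4 costs at most $\sum_{k\le\ell}[(1-\rho_k)U_k+\rho_kW_k]$. Since $|\rho_k-\hat\rho_k|\le\eta$, replacing $\rho_k$ by $\hat\rho_k$ changes $\rho_k$, $1-\rho_k$ and $\phi(\rho_k)$ by at most constant factors. Now apply Theorem 3.

- If $\hat\rho_k\ge1/4$, then $q=2$. The $k$th term is at most $C((1-\hat\rho_k)N+e^{-N})\log n\le C\phi(\rho_k)\log n$.
- If $\hat\rho_k<1/4$, then $N=2$ and $\hat\rho_kq^2\le4$. The $k$th term is at most $C(1+\log n/\log q)\le C+C\phi(\rho_k)\log n$. ∎

By (5) and Lemma 5, Stages 3 and 4 contribute at most $C$ on $G^c$. So on every instance the regret of Attempt$(\gamma)$ is at most

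$$
\mathbf 1\{\sigma\ge\gamma/2\}(\Lambda+C\Phi)\log n+C\gamma^{-42}\le C\gamma^{-45}, \tag{6}
$$

where the last step uses (4). By (5), Lemmas 4 and 6, and the discussion of Stage 1,

$$
\sigma\ge2\gamma\quad\Longrightarrow\quad\mathbb P(\text{Attempt}(\gamma)\text{ aborts})\le4Ke^{-1/\gamma}. \tag{7}
$$

By (6), all attempts together cost at most $C\sqrt n$. With Theorem 7 below, this proves (b).

For (a), regard Algorithm 3 as a final phase, whose parameter is the first $\gamma$ with $\gamma^{-45}>\sqrt n$. It costs at most $CK\sqrt n$. So every phase with parameter $\gamma$ costs at most $C\gamma^{-46}$, and the phases with $\gamma>\sigma/2$ cost at most $C\sigma^{-46}$ in total.

If other phases exist, let $\gamma_1$ be the parameter of the first. Then

$$
1/\gamma_1\le\max\{2(\log n)^{1/43},\ 32K,\ 4/\sigma\}.
$$

If this phase is an attempt, (6) bounds its cost by the right-hand side of (a). Otherwise $\sqrt n<\gamma_1^{-45}$. The first entry can then attain the maximum only for $n\le C$, so the cost is at most $C(K+1/\sigma)^{46}$.

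Finally, by (7), a phase with $\gamma<\gamma_1$ is reached with probability at most $4Ke^{-1/(2\gamma)}$. These phases cost at most $C\sum_\gamma\gamma^{-47}e^{-1/(2\gamma)}\le C$. ∎

## 7 THE FALL-BACK ALGORITHM

When cut-offs are nearly tied, the set of fully served jobs keeps changing, and so does the best candidate for the overflow. We avoid this difficulty by choosing the overflow job *first*. One fixed choice is then always nearly optimal, and an adversarial bandit algorithm can compete with it.

Let $\kappa=1/(nK)$ and $\alpha=\min\{1/2,\sqrt{K/n}\}$. Each job has variables $L_k$ and $h_k$, initially $\kappa$ and $1$. A set $P$ of jobs *fits* if it is empty or

$$
\sum_{k\in P}L_k+\frac\alpha{1-\alpha}\max_{k\in P}L_k\le1.
$$

For a job $b$, list the other jobs as $k_1,k_2,\dots$ in non-decreasing order of $L$. Let $j=j(b)$ be the length of the longest prefix that fits. If $j\ge1$, put $B=1-\sum_{i<j}L_{k_i}$ and $S(b)=(1-\alpha)B-L_{k_j}\ge0$. If $j=0$, put $S(b)=1$. Let $J=\max_bj(b)$. Subsets of a fitting set fit, so $j(b)\in\{J-1,J\}$ for all $b$.

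**Algorithm 3.** In each time-step:

1. Let the $K$-armed bandit algorithm of Theorem 14 choose $b$.
2. Form the *nominal* allocation: $L_{k_i}$ to $k_i$ for $i<j$, then $L_{k_j}+\alpha B$ to $k_j$, and $S(b)$ to $b$.
3. Choose a parity uniformly at random. For each $i<j$ of that parity, *probe* $k_i$ by moving $L_{k_i}/h_{k_i}$ from $k_{i+1}$ to $k_i$. Play the resulting allocation.
4. Set $L_k\leftarrow\max\{L_k,M_{k,t}\}$ for every job that fails. Set $h_k\leftarrow h_k+1/2$ for every probed job that succeeds.
5. Give the bandit algorithm the loss $(J+1-j(b)-X_{b,t})/2\in[0,1]$.

**Theorem 7.** *On every instance, Algorithm 3 has $R_n\le C(\sqrt{nK}+K\log n)$.*

Let $Y_t(b)$ be $j(b)$ plus the true success probability of job $b$ at allocation $S(b)$, both at time $t$. Everywhere else in this section we replace $\nu_k$ by $\max\{\nu_k,\kappa\}$, so that $L_k\le\nu_k$ always. This can only understate success probabilities, and it is exact for allocations of at least $\kappa$. If $M^*$ is the original optimum, the allocation $(1-1/n)M_k^*+\kappa$ shows that $V(1)$ falls by at most $K/n$. So the replacement costs at most $K$ in total.

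**Lemma 8.** *There is a fixed job $b^*$ with $Y_t(b^*)\ge V(1)-4\alpha$ for all $t$.*

*Proof.* Let $j^*\le K-1$ be the largest index such that $\{1,\dots,j^*\}$ fits when $L=\nu$. Put $b^*=j^*+1$ and $s=1-\sum_{k\le j^*}\nu_k$. Either $b^*=K$, or $s<(1+2\alpha)\nu_{b^*}$ by maximality. In both cases

$$
V(1)\le j^*+\beta(s/\nu_{b^*})+2\alpha.
$$

In the list for $b^*$ we have $L_{k_i}\le\nu_i$ for $i\le j^*$, so $j(b^*)\ge j^*$. If this inequality is strict we are done. Otherwise $S(b^*)\ge(1-\alpha)s-\alpha\nu_{j^*}$, so $b^*$ succeeds with probability at least $\beta(s/\nu_{b^*})-2\alpha$. ∎

For the list actually used at time $t$, put $Z_t=\sum_{i<j}(1-L_{k_i}/\nu_{k_i}+1/h_{k_i})$. The next lemma adapts the probing idea of Dagan and Crammer.

**Lemma 9.** $\mathbb E\sum_tZ_t\le CK\log n$.

*Proof.* Fix a job, drop its index, and let $L^{\rm fin}$ be its final value of $L$. Put $D=\log(\nu/L)\ge0$. A probe succeeds with probability $p=\beta(L(1+1/h)/\nu)$. Hence $D\le\log(1/p)+1/h$, and so $pD\le1-p+1/h$.

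A successful probe raises $hD$ by $D/2$. A failed probe lowers it by $h\log(1+1/h)\ge\log2$. The expected change is therefore at most $1/(2h)-(1-p)/6$. Other updates do not raise $hD$. Since $h$ starts at $1$ and never decreases,

$$
\mathbb E\sum_{\rm probes}(1-p)\le6\,\mathbb E\log\frac{L^{\rm fin}}\kappa+3\,\mathbb E\sum_{\rm probes}\frac1h.
$$

Counting successes and failures separately gives $\sum_{\rm probes}1/h\le2\log(n+1)+2\log(L^{\rm fin}/\kappa)$.

Each $L_k^{\rm fin}$ is either $\kappa$ or an amount once allocated to job $k$. So $\sum_kL_k^{\rm fin}\le n+K\kappa$, and by concavity $\sum_k\log(L_k^{\rm fin}/\kappa)\le K\log(n^2+1)$. To finish, note that $1-L/\nu\le1-p+1/h$, and that each job appearing in $Z_t$ is probed with probability $1/2$. ∎

*Proof of Theorem 7.* Let $b_t$ be the chosen job. Let $f_t$ be the failure probability of $k_j$ at its nominal allocation, with $f_t=0$ if $j=0$. A probe of $k_i$ takes at most a fraction $1/h_{k_i}$ of the allocation of $k_{i+1}$. It therefore lowers the success probability of $k_{i+1}$ by at most $1/h_{k_i}$. Hence

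$$
r_t\le\big[Y_t(b^*)-Y_t(b_t)\big]+Z_t+\big[V(1)-Y_t(b^*)+f_t\big].
$$

By Theorem 14, the first bracket sums to at most $C\sqrt{nK}$ in expectation. By Lemma 8, the last bracket is at most $4\alpha+f_t$. Put $z=1-\sum_{k<\ell}\nu_k\ge\nu_\ell$. The steps with $j\ge1$ fall into three cases.

*Case $j\ge\ell+3$.* Then $Y_t(b^*)\ge\ell+2\ge V(1)+1$, so the last bracket is at most zero.

*Case $L_{k_j}>2z$.* All jobs in $P=\{1,\dots,\ell\}\setminus\{b_t\}$ precede $k_j$ in the list. So $\sum_PL_k\le1-2z$, while $\sum_P\nu_k\ge1-z$. Since $\nu_k\le z$ on $P$, we get $Z_t\ge1\ge f_t$.

*Case $j\le\ell+2$ and $L_{k_j}\le2z$.* For $i\le j$ we have $L_{k_i}\le B$ and $L_{k_i}\le\nu_{i+1}$. Hence

$$
4B\ge1-\sum_{i\le j-4}L_{k_i}\ge1-\sum_{k\le j-3}\nu_k\ge z.
$$

With probability at least $f_t/2$, job $k_j$ keeps its nominal allocation and fails. This raises $L_{k_j}$ by at least $\alpha z/4$ from a value at most $2z$, which can happen at most $8/\alpha+1$ times per job. So the expected sum of $f_t$ over these steps is at most $2K(8/\alpha+1)$.

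Adding up and applying Lemma 9 gives $R_n\le C(\sqrt{nK}+K\log n+\alpha n+K/\alpha)$. The choice of $\alpha$ completes the proof. ∎

## 8 LOWER BOUNDS

For the worst case we quote two results. Lattimore et al. (2014) show that every algorithm has $R_n\ge\sqrt{nK}/(16\sqrt2)$ on some instance if $8n\ge K\ge2$. Dagan and Crammer (2018, Theorem 3) show that for $K=2r$ every algorithm has $R_n\ge\frac r{32}(\sum_{i<n}1/i-\pi^2/12)$ on some instance. The second bound extends to odd $K$ by adding a job that never succeeds, and it is at least $c\sqrt{nK}$ when $8n<K$. Theorem 1(b) now gives the following.

**Corollary 10.** *The minimax regret is $\Theta(\sqrt{nK}+K\log n)$, uniformly over $n,K\ge2$.*

An algorithm, which may be randomised and may depend on $n$, is *consistent* if $R_n=o(n^p)$ for every instance and every $p>0$.

**Theorem 11.** *For every consistent algorithm and Lebesgue-almost every $\nu\in(0,\infty)^K$,*
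$$
\limsup_{n\to\infty}\frac{R_n}{\log n}\ge\Lambda+c\Phi.
$$
*It suffices that the algorithm be consistent on regular instances, as Algorithm 1 is.*

The main step is a trade-off between failures and over-allocation. Let $\pi$ be the measure $\prod_kd\nu_k/\nu_k$. Fix a set $E$ of instances with $0<\pi(E)<\infty$, and write $\langle\cdot\rangle$ for the $\pi$-average over $E$. Fix a job $k$ with shortfall $x_t$, put $\zeta=n^{-1/8}$, and define

$$
U=\mathbb E_\nu\sum_t(x_t)_+,\qquad U'=\mathbb E_\nu\sum_tx_t\mathbf 1\{0<x_t\le\zeta\},\qquad W'=\mathbb E_\nu\sum_t\min\{\zeta,(-x_t)_+\}.
$$

**Lemma 12.** *Fix $u>0$ and suppose $\langle U\rangle=O(\log n)$. For all large $n$, if $\langle U'\rangle\le u\log n$, then*
$$
\langle W'\rangle\ge\frac1{128}\big(e^{1/(32u)}-1\big)e^{-64u}\log n.
$$

*Proof.* Put $s=e^{-1/(32u)}$, $\omega=e^{-64u}$ and $I=[n^{-1/2},n^{-1/4}]$. For $\delta\in I$, let $\nu^\delta$ be $\nu$ with its $k$th cut-off multiplied by $1-\delta$. Call a step *high* if $x_t\le s\delta$, where the shortfall is measured against $\nu$. Let $J=\lfloor1/(8s\delta)\rfloor$. For large $n$ we have $1/(16s\delta)\le J\le n/2$.

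Let $F_\delta$ be the event that job $k$ satisfies the following four conditions.

1. No failure has shortfall in $(s\delta,\delta]$.
2. The product of $1-\delta/x_t$ over the failures with $x_t>\delta$ is at least $\omega$.
3. There are at least $J$ high steps.
4. None of the first $J$ high steps is a failure.

We average the probability of violating each condition over $E$, and integrate against $d\delta/\delta$ on $I$. This measure has total mass $\frac14\log n$. Note that $U'$ is the expected number of failures with shortfall at most $\zeta$.

- A failure with shortfall $x$ violates condition 1 only if $x\le\zeta$ and $\delta\in[x,x/s)$. The contribution is at most $\langle U'\rangle\log(1/s)\le\frac1{32}\log n$.
- For condition 2, we have $\int_0^x-\log(1-\delta/x)\,d\delta/\delta=\sum_{i\ge1}i^{-2}<2$. If $x>\zeta$, the integral over $I$ is at most $2n^{-1/8}$. By Markov's inequality the contribution is at most $(2\langle U'\rangle+2n^{-1/8}\langle U\rangle)/(64u)\le\frac1{32}\log n+o(1)$.
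- Condition 3 fails with probability at most $2U/(ns\delta)\le2U/(s\sqrt n)$. This contributes $o(1)$.
- Condition 4 fails with probability at most $Js\delta\le1/8$. This contributes at most $\frac1{32}\log n$.

Therefore

$$
\int_I\langle\mathbb P_\nu(F_\delta)\rangle\frac{d\delta}\delta\ge\frac5{32}\log n-o(1). \tag{8}
$$

Next consider the likelihood ratio of $\nu^\delta$ to $\nu$. A success of job $k$ multiplies it by at least $1$. A failure with shortfall $x>\delta$ multiplies it by $(x-\delta)/((1-\delta)x)\ge1-\delta/x$. On $F_\delta$, the ratio at the $J$th high step is thus at least $\omega$. That step is a stopping time, so

$$
\mathbb P_{\nu^\delta}(\text{there are at least }J\text{ high steps})\ge\omega\,\mathbb P_\nu(F_\delta).
$$

Let $Q(\nu,v)$ be the expected number of steps with $M_{k,t}/\nu_k-1\ge v$ under $\nu$. A high step has $M_{k,t}/\nu_k^\delta-1\ge(1-s)\delta$. Hence

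$$
Q\big(\nu^\delta,(1-s)\delta\big)\ge\frac\omega{16s\delta}\,\mathbb P_\nu(F_\delta).
$$

The map $\nu\mapsto\nu^\delta$ is a translation in logarithmic coordinates. So it preserves $\pi$, and $\pi\{\nu\in E:\nu^\delta\notin E\}\to0$ as $\delta\to0$, by continuity of translation in $L^1$. Integrating over those $\nu\in E$ with $\nu^\delta\in E$ gives, uniformly on $I$,

$$
\big\langle Q(\cdot,(1-s)\delta)\big\rangle\ge\frac\omega{16s\delta}\big(\langle\mathbb P_\nu(F_\delta)\rangle-o(1)\big).
$$

Finally, $W'=\int_0^\zeta Q(\nu,v)\,dv\ge(1-s)\int_IQ(\nu,(1-s)\delta)\,d\delta$. With (8), this gives $\langle W'\rangle\ge\omega(1-s)\log n/(128s)$ for large $n$. ∎

It follows that if $\langle U\rangle=O(\log n)$, then for each $\rho\in(0,1)$ and all large $n$,

$$
(1-\rho)\langle U'\rangle+\rho\langle W'\rangle\ge c\,\phi(\rho)\log n. \tag{9}
$$

To see this, take $u=1/(32\log(e/\rho))$ if $\rho\le1/2$, and $u=\frac1{128}\log\frac e{1-\rho}$ otherwise. In both cases $(1-\rho)u\ge c\phi(\rho)$, which proves (9) when $\langle U'\rangle>u\log n$. If $\langle U'\rangle\le u\log n$, Lemma 12 bounds $\rho\langle W'\rangle/\log n$ below by $c$ in the first case, and by $c\sqrt{1-\rho}/\log\frac e{1-\rho}$ in the second. Both are at least $c\phi(\rho)$.

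*Proof of Theorem 11.* We may assume that $\nu$ is regular and $\ell<K$. We first show that

$$
\liminf_{n\to\infty}\frac1{\log n}\,\mathbb E_\nu\sum_t\sum_{k\ge\ell+2}g_k(M_{k,t})\ge\Lambda. \tag{10}
$$

Since $g_k\ge0$, only the case $\lambda<1$ needs proof. Fix $k\ge\ell+2$, and form a regular instance $\nu'$ by changing $\theta_k$ to some $\lambda'\in(\lambda,1)$. The unique optimal allocation gives job $k$ nothing under $\nu$, and $S^*$ under $\nu'$. By compactness, a step with $M_{k,t}\ge S^*/2$ has regret bounded away from zero under $\nu$. The same is true of every other step under $\nu'$.

Let $F$ be the event that at least half of the steps have $M_{k,t}\ge S^*/2$. Consistency gives $\mathbb P_\nu(F)+\mathbb P_{\nu'}(F^c)\le n^{-1+o(1)}$. By the Bretagnolle–Huber inequality and the chain rule,

$$
\mathbb E_\nu\sum_td_{M_{k,t}}(\theta_k,\lambda')\ge(1-o(1))\log n.
$$

By Lemma 13, $d_m(\theta_k,\lambda')/d_m(\theta_k,\lambda)\to1$ uniformly in $m$ as $\lambda'\downarrow\lambda$. Since $g_k(m)\ge\Lambda_kd_m(\theta_k,\lambda)$, this proves (10).

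Next we show that the two costs add. The function $m\mapsto V(1)-V(1-m)$ is convex and vanishes at zero, so it is superadditive. Hence $r_t\ge\sum_{k\ge\ell+2}g_k(M_{k,t})$ in every step.

If $\sum_{k\ge\ell+2}M_{k,t}\le S^*$, then $g_k(M_{k,t})=(\lambda-\theta_k)M_{k,t}$ for these jobs. In that case equality in (2) lets us add the terms (3) for $k\le\ell$ to this lower bound. In any other step $r_t\ge\sigma^2$, while the truncated versions of the terms (3) sum to at most $K\zeta$. Therefore

$$
\Big(1+\frac{K\zeta}{\sigma^2}\Big)R_n\ge\mathbb E_\nu\sum_t\sum_{k\ge\ell+2}g_k(M_{k,t})+\sum_{k\le\ell}\big[(1-\rho_k)U_k'+\rho_kW_k'\big]. \tag{11}
$$

With (10), this proves the theorem when $\ell=0$.

Let $c_1$ be the constant in (9). Suppose the theorem fails with $c=c_1/4$ on a set of positive measure with $1\le\ell<K$. By a countable decomposition, there are an integer $n_0$ and a subset $E$ with $0<\pi(E)<\infty$ on which:

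- the order of the jobs and the value of $\ell$ are constant, and $\sigma$ is bounded away from zero;
- each $\rho_k$ and each $1-\rho_k$ varies by at most a factor of two;
- $R_n\le(\Lambda+c_1\Phi/4)\log n$ for all $n\ge n_0$.

By (4), $\Lambda$ is bounded on $E$. Since $(1-\rho_k)U_k\le R_n$, we get $\langle U_k\rangle=O(\log n)$ for $k\le\ell$. Now average (11) over $E$. Apply (10) and Fatou's lemma to the first sum, and (9) to the second. The result is

$$
\liminf_{n\to\infty}\frac{\langle R_n\rangle}{\log n}\ge\langle\Lambda\rangle+\frac{c_1}2\langle\Phi\rangle.
$$

This contradicts the last property of $E$, because $\Phi>0$ there. ∎

## 9 CONCLUSIONS

On almost every instance, the optimal coefficient of $\log n$ lies between $\Lambda+c\Phi$ and $\Lambda+C\Phi$. The minimax regret has order $\sqrt{nK}+K\log n$. A single algorithm attains both upper bounds.

Several questions remain. We do not know the exact constant in the tracking cost, or the optimal coefficient on irregular instances such as those with $S^*=0$. Our algorithm uses the horizon, whereas that of Dagan and Crammer does not. The lower-order terms in Theorem 1(a) are large, so the improvement over (1) is asymptotic. A practical algorithm with the same leading term would be valuable.

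## A TECHNICAL INEQUALITIES

**Lemma 13.** *Let $0\le p<p'<1$ and $0<m\le1$.*

*(i) The ratio $d_m(p,p')/m$ is non-decreasing in $m$ and is at least $(p'-p)^2/(2p')$.*

*(ii) If $p\le\tilde p<\tilde p'\le p'$, and both $\tilde p-p$ and $p'-\tilde p'$ are at most $\xi\le1$, then*
$$
0\le d_m(p,p')-d_m(\tilde p,\tilde p')\le\frac{m\xi(2+\log(1/\xi))}{1-p'}.
$$

*Proof.* Differentiating in $p'$ gives
$$
d_m(p,p')=m\int_p^{p'}\frac{v-p}{v(1-mv)}\,dv,
$$
which proves (i). For (ii), the difference of the two integrands is non-negative. It is at most $\min\{1,\xi/v\}/(1-p')$ for $v\le\tilde p'$, and at most $1/(1-p')$ on $(\tilde p',p']$. Integrating gives the claim. ∎

**Theorem 14** (Audibert and Bubeck, 2010). *There is a $K$-armed bandit algorithm with the following property. Let the loss vectors $l_t\in[0,1]^K$ be chosen by a possibly randomised adversary that sees the past but not the current choice $b_t$. Then every fixed arm $b$ satisfies $\mathbb E\sum_{t\le n}(l_t(b_t)-l_t(b))\le C\sqrt{nK}$.*

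We also use these standard bounds.

- *Chernoff.* A binomial variable $X$ with mean $\mu$ has $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge N)\le(e\mu/N)^N$. With $r$ trials and success probability at least $mp'$, it has $\mathbb P(X\le rmp)\le e^{-rd_m(p,p')}$ for $p<p'$.
- *Hoeffding–Azuma.* An average of $r$ martingale differences, each with conditional range of length one, is at least $x$ with probability at most $e^{-2rx^2}$.
- *Bretagnolle–Huber.* For every event $F$, $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

## B TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $\nu_k,\ \theta_k$ | cut-off of job $k$ and its reciprocal |
| $\ell,\ S^*$ | number of fully served jobs and the budget they leave |
| $\lambda,\ \rho_k$ | $\theta_{\ell+1}$ and $\nu_k/\nu_{\ell+1}$ |
| $V(x)$ | best expected reward with budget $x$ |
| $x_{k,t}$ | shortfall $1-M_{k,t}/\nu_k$ |
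| $\sigma,\ \gamma$ | margin of the instance and precision of an attempt |
| $\Phi,\ \Lambda$ | tracking and exploration costs |
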